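# At Constant Error, the Largest Adaptivity Gap among m Quantum States Is Θ(m)

Claude

*Autonomous unpublished manuscript*

## Abstract

How many copies can adaptivity save when an unknown quantum state belongs to a known family of $m$ states? We show that, at constant error probability, the largest possible saving is a factor $\Theta(m)$. Every adaptive strategy that measures $N$ copies one at a time can be simulated, to any fixed accuracy and in any dimension, by applying one explicit measurement to $\mathcal O(mN)$ copies. This bound is attained by testing problems with two composite hypotheses, which settles a conjecture of Fawzi, Flammarion, Garivier and Oufkir and determines its polynomial. At constant error, entangled measurements increase the largest saving by at most a factor $\mathcal O(\log m)$, and for families of pure states the largest saving is $\Theta(\log m)$.

## 1 Introduction

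A tester without quantum memory measures the copies of an unknown state one by one. It is *adaptive* if earlier outcomes influence the choice of later measurements. Fawzi et al. (2023) showed that this freedom can be worth a polynomial factor in the dimension. They ended with a conjecture about a different parameter. For the problem of deciding which of two finite lists contains the state, they expected a separation polynomial in the length of the lists.

We determine how large such a separation can be. Let $m$ be the total number of possible states. The harder half of the question is the upper bound, because it must cover every family, every task and any number of rounds of feedback. Measuring each pair of states optimally gives an overhead $\mathcal O(m^2\log m)$. Optimal experimental design reduces this to $\mathcal O(m\log m)$, as we show in Sec. 4. Both methods first locate the unknown state, and for that approach the logarithm is unavoidable (Remark 4.2). The true answer is nevertheless $\Theta(m)$.

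| Given strategy | Replacement | Sufficient | Necessary in the worst case |
|---|---|---|---|
| Adaptive | Non-adaptive | $\mathcal O(mN)$ (Thm. 3.1) | $\Omega(mN)$ for $N\ge20$ (Prop. 3.4) |
| Entangled | Non-adaptive | $\mathcal O(mN\log m)$ (Prop. 4.1) | $\Omega(mN)$ for $N\ge20$ (Prop. 3.4) |
| Entangled | Adaptive | $\mathcal O(mN)$ (Prop. 4.3) | $\Omega(mN)$ for $N\ge4000$, with overlapping hypotheses (Prop. 4.3) |
| Adaptive or entangled, on pure states | Non-adaptive | $\mathcal O(N\log m)$ (Prop. 4.4) | $\Omega(\log m)$ for $N=16$ and large $m$ (Prop. 4.4) |

Table 1: Number of copies needed to replace an $N$-copy strategy on a family of $m$ states, at a fixed small accuracy and with no restriction on the dimension.

**Contributions** Our main result is a simulation theorem (Thm. 3.1). Consider the measurement that the adaptive strategy performs at a random step when it is run on a random member of the family. Repeating this measurement on $\mathcal O(mN)$ copies gives enough data to reproduce the output distribution of the strategy, to any fixed accuracy, on every member. The theorem also covers strategies with a random stopping time. It uses only measurements that the original strategy uses, so it respects restrictions such as locality.

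Two rounds of measurements attain this bound for the composite problem in the conjecture (Prop. 3.4). When $N$ is at least a constant times $m^2$, qubits suffice. We then show that the gains from adaptivity and from entanglement do not multiply. Each can be of order $m$, but together they give at most $\mathcal O(m\log m)$. Table 1 collects these bounds.

**Related work** Separations between adaptive and non-adaptive measurements are known for several particular tasks:

- tomography in infidelity (Mahler et al., 2013; Chen et al., 2023);
- two-copy shadow tomography (Chen et al., 2024);
- moment estimation (Liu, 2026);
- stabilizer learning (Bittel et al., 2026).

The closest example is due to Goldar et al. (2026). In their states, a marker indicates which of many incompatible observables carries the signal. This gives a gap exponential in the number of qubits and polynomial in the number of labels. It is sublinear in the latter: with $3^L$ labels, a fixed measurement retains Fisher information $1/(2^L+1)$ for each label. Our first example uses their marker idea, with anticommuting observables (Wehner & Winter, 2008) to reach the linear rate. Our qubit example uses the sensitivity of nearly pure states exploited by Mahler et al. (2013).

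Sen (2006) and Montanaro (2019) bound the cost of identifying a member of a finite family in terms of pairwise distances. In classical active testing, the value of adaptivity has been studied as the error probability tends to zero (Chernoff, 1959; Naghshvar & Javidi, 2013). Averaging the designs suited to the $m$ hypotheses is natural in that limit, where a union bound over the alternatives costs only a lower-order term. At constant error, the same union bound costs a factor $\log m$. We know of no earlier $\mathcal O(m)$ bound at constant error for arbitrary quantum or classical experiments.

Our analysis of posterior averages follows the pattern of Yang & Barron (1999), and the comparison between error and information gain is in the spirit of Russo & Van Roy (2016). Those arguments use entropy, whose range is $\log m$. The main new ingredient, Lemma 3.2, allows a bounded potential instead.

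## 2 Preliminaries

We fix known states $\rho_1,\dots,\rho_m$ on $\mathbb C^d$, with $m\ge2$, and the unknown state is one of them. POVMs have finitely many outcomes, and $\rho(\mathcal M)$ is the outcome distribution of $\mathcal M$ on $\rho$. All implicit constants are universal.

**Definition 2.1** (Selection problem)**.** A problem is a finite collection of hypothesis classes $H_y$ covering the family. The *error* of a strategy with answer $Y$ is $\max_i\mathbb P_{\rho_i}(\rho_i\notin H_Y)$. *Composite testing* is the case of two disjoint classes.

**Definition 2.2** (Strategies)**.** An *adaptive* strategy measures one copy at a time and chooses each POVM from the past outcomes. It is *non-adaptive* if the sequence of POVMs is chosen before any outcome is seen. Both types may be randomized. Both may also be *sequential*, meaning that the stopping time depends on the outcomes. We then count the expected number of copies, maximized over the family. An *entangled* strategy is a POVM on a fixed number of copies.

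**Definition 2.3** (Simulation)**.** A strategy $\mathcal B$ *$\gamma$-simulates* $\mathcal A$ if their output distributions are within total variation distance $\gamma$ on every $\rho_i$.

For distributions $P,Q$ and states $\rho,\sigma$, set
$$h(P,Q)=1-\sum_x\sqrt{P(x)Q(x)},\qquad b(\rho,\sigma)=1-\|\sqrt\rho\sqrt\sigma\|_1 .$$
We use the following standard facts; see Watrous (2018) for those on fidelity.

- **(F1)** We have $\mathrm{TV}\le\sqrt{2h}$. Moreover, $h$ is subadditive on product distributions and does not increase under post-processing.
- **(F2)** Given $n$ samples from $P$, the probability that $Q$ has likelihood at least that of $P$ is at most $e^{-nh(P,Q)}$.
- **(F3)** We have $b(\rho,\sigma)=\max_{\mathcal M}h(\rho(\mathcal M),\sigma(\mathcal M))$ (Fuchs & Caves, 1995). We write $\mathcal M_{ij}$ for a maximizer for $\rho_i,\rho_j$. The function $\sqrt b$ is a metric, and $\frac12\|\rho^{\otimes N}-\sigma^{\otimes N}\|_1\le\sqrt{2Nb(\rho,\sigma)}$.
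- **(F4)** In dimension $D=2^k$ there are traceless, pairwise anticommuting Hermitian unitaries $\Gamma_1,\dots,\Gamma_k$. Since $(\sum_ac_a\Gamma_a)^2=\|c\|_2^2\,\mathbb I$ for real $c$, every state $\omega$ satisfies $\sum_a\mathrm{tr}(\omega\Gamma_a)^2\le1$.
- **(F5)** By Markov's inequality, a sequential strategy with $n$ expected copies and error $1/3$ can be cut off after $\lfloor12n\rfloor$ copies, with error at most $5/12$.

By (F5), it suffices to prove our lower bounds for a fixed number of copies and error $5/12$.

## 3 The largest separation between adaptive and non-adaptive strategies

### 3.1 Upper bound

Represent an adaptive strategy $\mathcal A$ by a forest. Its random seed selects a root. An internal node $v$ carries a POVM $\mathcal M_v$, the children of $v$ correspond to the outcomes, and each leaf carries an answer. We first suppose that the forest is finite; App. A.3 removes this assumption.

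Let $P_\sigma(v)$ be the probability of visiting $v$ on input $\sigma$. We also write $P_\sigma$ for the law of the final leaf, and we abbreviate $P_i=P_{\rho_i}$. Define
$$S(v)=\sum_{i=1}^mP_i(v),\qquad W=\sum_{v\text{ internal}}S(v).$$
If $\mathcal A$ uses at most $N$ expected copies on every $\rho_i$, then $W\le mN$. We may assume $W>0$, since otherwise no copies are needed.

The *replay measurement* $\mathcal M^\star$ draws an internal node $v$ with probability $S(v)/W$, applies $\mathcal M_v$, and records both $v$ and the outcome. Thus, for all states $\rho,\sigma$,
$$h\big(\rho(\mathcal M^\star),\sigma(\mathcal M^\star)\big)=\frac1W\sum_{v\text{ internal}}S(v)\,h\big(\rho(\mathcal M_v),\sigma(\mathcal M_v)\big).\tag{1}$$

---

**Algorithm 1** Non-adaptive simulation for a prior $\mu$ on $[m]$.

1. Measure $n$ copies independently with $\mathcal M^\star$.
2. Draw $t$ uniformly from $\{0,\dots,n-1\}$. Compute the posterior $\pi^t$ from $\mu$ and the first $t$ outcomes.
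3. Simulate $\mathcal A$ classically on the state $\sum_i\pi^t_i\rho_i$ and **return** its answer.

---

Alg. 1 is accurate on average over $\mu$. Its measurements do not depend on $\mu$, so the minimax theorem supplies one post-processing that is accurate on every state of the family.

**Theorem 3.1.** *Let $\gamma\in(0,1)$, and let $\mathcal A$ be an adaptive, possibly sequential strategy using at most $N$ expected copies on each of $\rho_1,\dots,\rho_m$. Then $\mathcal A$ can be $\gamma$-simulated by applying one fixed POVM to*
$$n=\left\lceil\frac{200\,mN}{\gamma^4}\right\rceil$$
*copies and post-processing the outcomes. This POVM is a random choice among those of $\mathcal A$, with the choice recorded.*

The proof has two steps. The first shows that if $\mathcal A$ distinguishes a reference state from a typical state of the posterior, then $\mathcal M^\star$ does so at a proportional rate.

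**Lemma 3.2.** *For every probability vector $\pi$ on $[m]$ and every state $\sigma$,*
$$\Big(\sum_i\pi_i\,h(P_i,P_\sigma)\Big)^2\le16\,mN\sum_i\pi_i^{5/4}\,h\big(\rho_i(\mathcal M^\star),\sigma(\mathcal M^\star)\big).$$

The important feature is the exponent larger than $1$ on the right. When $\pi$ is spread out, the rate is better than $1/(mN)$. Indeed, as long as $\mathcal A$ has not separated many candidates from $\sigma$, all these candidates lead it to the same nodes, and the replay measurement gives those nodes extra weight.

The second step shows that the sum on the right is controlled by the growth of a bounded potential, $\Psi(\pi)=\sum_i\pi_i^{5/4}\in[0,1]$.

**Lemma 3.3.** *Let $\bar\rho=\sum_i\pi_i\rho_i$. Draw a state according to $\pi$, measure one copy with a POVM $\mathcal M$, and let $\pi'$ be the posterior. Then*
$$\mathbb E\,\Psi(\pi')-\Psi(\pi)\ge\frac12\sum_i\pi_i^{5/4}\,h\big(\rho_i(\mathcal M),\bar\rho(\mathcal M)\big).$$

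The lemmas and the theorem are proved in App. A. The proofs use only the outcome distributions of the measurements and mixtures of these distributions. Thm. 3.1 therefore also holds for any collection of classical experiments with finitely many outcomes and $m$ parameter values.

### 3.2 Lower bound

Let $k=\lfloor m/2\rfloor$. For $a\in[k]$, consider the states
$$\rho_{a,\pm}=(1-\eta)\,|a\rangle\langle a|\ \oplus\ \eta\,\frac{\mathbb I\pm\Gamma_a}{D}\qquad\text{on }\mathbb C^k\oplus\mathbb C^D.\tag{2}$$
The task is to find the sign. An adaptive tester reads $a$ from the first block and then measures $\Gamma_a$ on $\mathcal O(1/\eta)$ copies. A non-adaptive tester must divide its sensitivity among $k$ observables.

For qubits, let $|\psi_a\rangle=\cos(\pi a/k)|0\rangle+\sin(\pi a/k)|1\rangle$ and use the two lists
$$\sigma_a=|\psi_a\rangle\langle\psi_a|,\qquad\sigma_a'=(1-\eta)\sigma_a+\eta(\mathbb I-\sigma_a),\qquad a\in[k].\tag{3}$$

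**Proposition 3.4.** *For all integers $m\ge2$ and $N\ge20$, there is a composite testing problem on at most $m$ states such that:*

1. *a two-round adaptive strategy solves it with $N$ copies and error at most $0.01$;*
2. *every non-adaptive strategy with error at most $1/3$, even a sequential one, needs $\Omega(mN)$ copies.*

*If $N\ge Cm^2$ for a sufficiently large universal constant $C$, the states can be qubit states.*

The proof is in App. B.

**Corollary 3.5.** *Fix any dimension $d\ge2$. Among problems with disjoint classes on at most $m$ states, the supremum of the ratio between the non-adaptive and adaptive copy complexities at error $1/3$ is $\Theta(m)$. Composite testing attains this order. The statement holds whether or not sequential strategies are allowed.*

Here and below, complexities in a ratio are rounded up to at least $1$.

*Proof.* Thm. 3.1 with $\gamma=1/12$ gives error $5/12$. The correct answer is unique, so a majority vote over a constant number of repetitions restores error $1/3$. For the lower bound, embed the qubit example of Prop. 3.4 in $\mathbb C^d$. ∎

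## 4 Entangled measurements and pure states

### 4.1 The two advantages do not multiply

To simulate an entangled strategy on $N$ copies, we look for a member $\hat\rho$ of the family such that
$$\mathbb P\Big(b(\rho,\hat\rho)>\frac{\gamma^2}{8N}\Big)\le\frac\gamma2.\tag{4}$$
By (F3), simulating the strategy classically on $\hat\rho$ is then a $\gamma$-simulation. The determinant argument of Kiefer & Wolfowitz (1960) yields one POVM that preserves every $b(\rho_i,\rho_j)$ up to a factor $m$. Maximum likelihood then achieves (4).

**Proposition 4.1.** *On a family of $m$ states, every entangled $N$-copy strategy can be $\gamma$-simulated non-adaptively with $\mathcal O(mN\gamma^{-2}\log(2m/\gamma))$ copies.*

**Remark 4.2.** Thm. 3.1 cannot be proved through (4). The states $(\mathbb I+\Gamma_i/2)/D$, $i\in[m]$, are at a constant distance from each other, so for a small constant $\gamma$, (4) forces exact identification. By (F4), the average $\chi^2$-divergence of their outcome distributions from that of $\mathbb I/D$ is at most $1/(4m)$ for every POVM. Each non-adaptive outcome thus carries at most $1/(4m)$ nats about a uniform index. Fano's inequality then requires $\Omega(m\log m)$ copies for large $m$, even when $N=1$.

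An adaptive tester can achieve (4) without the logarithm. We use a knockout tournament of increasing precision, as in Feige et al. (1994). Only the comparisons involving the true state need to be reliable, a principle also used by Pour et al. (2024).

**Proposition 4.3.** *On a family of $m$ states, every entangled $N$-copy strategy can be $\gamma$-simulated adaptively with $\mathcal O(mN\gamma^{-2}\log(2/\gamma))$ copies.*

*Conversely, for $m\ge2$ and $N\ge4000$, there is a problem on $m$ states, with possibly overlapping classes, that an entangled $N$-copy strategy solves with error at most $0.01$, while adaptive strategies with error at most $1/3$ need $\Omega(mN)$ copies.*

The example follows the separations based on two-copy Pauli measurements of Huang et al. (2021) and Chen et al. (2021). Both propositions are proved in App. C.

### 4.2 Pure states allow only a logarithmic separation

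Both examples of Sec. 3.2 contain mixed states, and this is necessary.

**Proposition 4.4.** *On a family of $m$ pure states, every entangled $N$-copy strategy can be $\gamma$-simulated non-adaptively with $\mathcal O(N\gamma^{-2}\log(2m/\gamma))$ copies.*

*For all sufficiently large $m$, some family of at most $m$ pure states can be identified adaptively with $16$ copies and error at most $0.01$, while non-adaptive identification with error at most $1/3$ needs $\Omega(\log m)$ copies.*

Together with (F5) and majority voting, this shows that the largest ratio for pure states, with disjoint classes and unrestricted dimension, is $\Theta(\log m)$. The example uses locking of classical information (DiVincenzo et al., 2004). The proof is in App. C.3.

## 5 Conclusion

For a known family of $m$ states and constant error, adaptivity saves at most a factor $\mathcal O(m)$, and two rounds attain this factor in composite testing. Two questions remain. We have not determined whether the logarithm in Prop. 4.1 is necessary for entangled strategies. We have also not optimized the dependence on $\gamma$ in Thm. 3.1, so the largest gap when the error probability decreases with $m$ is left open.

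## A Analysis of Alg. 1

### A.1 Proof of Lemma 3.2

Write $Q=P_\sigma$, and set
$$a_i(v)=\sqrt{P_i(v)Q(v)},\qquad h_i(v)=h\big(\rho_i(\mathcal M_v),\sigma(\mathcal M_v)\big).$$
The seed does not depend on the state, so the values of $a_i$ at the roots sum to $1$. At each internal node,
$$\sum_{v'\text{ child of }v}a_i(v')=a_i(v)\,(1-h_i(v)).\tag{5}$$

Fix $c>0$. For $j\ge0$, let
$$G_j=\{i:16^{-j-1}<\pi_i\le16^{-j}\}.$$
Call a node *$j$-light* if $S(v)\le c^24^jQ(v)$. Prune the forest at the first $j$-light node on each path. Let $B_j$ be the set of these first light nodes, and let $I_j$ be the set of internal nodes of the pruned forest. No node of $I_j$ is $j$-light.

Summing (5) over $I_j$ shows that the total of $a_i$ over the leaves of the pruned forest is $1-\sum_{v\in I_j}a_i(v)h_i(v)$. Each such leaf either belongs to $B_j$ or is an original leaf. The total of $a_i$ over all original leaves is $1-h(P_i,Q)$. Therefore
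$$h(P_i,Q)\le\sum_{v\in I_j}a_i(v)h_i(v)+\sum_{v\in B_j}a_i(v).\tag{6}$$
We apply (6) to each $i\in G_j$ and bound the two sums separately.

**Nodes before the cut.** For $v\in I_j$, we have $P_i(v)\le S(v)$ and $Q(v)\le S(v)/(c^24^j)$. Since $\pi_i^{1/4}>2^{-j-1}$,
$$a_i(v)\le\frac{S(v)}{c\,2^j}\le\frac2c\,\pi_i^{1/4}S(v).$$
Let $g=\sum_i\pi_i^{5/4}h(\rho_i(\mathcal M^\star),\sigma(\mathcal M^\star))$. Extending the sum over $I_j$ to all internal nodes and using (1), we obtain
$$\sum_j\sum_{i\in G_j}\pi_i\sum_{v\in I_j}a_i(v)h_i(v)\le\frac{2W}{c}\,g\le\frac{2mN}{c}\,g.$$

**Nodes at the cut.** For $v\in B_j$, the Cauchy–Schwarz inequality and $\sum_i\pi_i=1$ give
$$\sum_{i\in G_j}\pi_i\sqrt{P_i(v)}\le\Big(\sum_{i\in G_j}\pi_iP_i(v)\Big)^{1/2}\le4^{-j}\sqrt{S(v)}\le c\,2^{-j}\sqrt{Q(v)}.$$
A path meets $B_j$ at most once, so $\sum_{v\in B_j}Q(v)\le1$. Hence
$$\sum_j\sum_{i\in G_j}\pi_i\sum_{v\in B_j}a_i(v)\le\sum_{j\ge0}c\,2^{-j}=2c.$$

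Combining the two estimates,
$$\sum_i\pi_ih(P_i,Q)\le2c+\frac{2mNg}{c}.$$
The infimum of the right side over $c>0$ is $4\sqrt{mNg}$. ∎

### A.2 Proof of Lemma 3.3

Let $p_i=\rho_i(\mathcal M)$ and $\bar p=\bar\rho(\mathcal M)$. The outcome $x$ has law $\bar p$, and $\pi_i'=\pi_ir_i$ with $r_i=p_i(x)/\bar p(x)$. If $\pi_i>0$, then $\mathbb Er_i=1$ and $\mathbb E\sqrt{r_i}=1-h(p_i,\bar p)$. Hölder's inequality gives
$$1=\mathbb E\big[r_i^{1/6}r_i^{5/6}\big]\le\big(\mathbb E\,r_i^{1/2}\big)^{1/3}\big(\mathbb E\,r_i^{5/4}\big)^{2/3}.$$
Consequently,
$$\mathbb E\,r_i^{5/4}\ge\big(1-h(p_i,\bar p)\big)^{-1/2}\ge1+\tfrac12h(p_i,\bar p).$$
Multiplying by $\pi_i^{5/4}$ and summing over $i$ proves the lemma. ∎

### A.3 Proof of Theorem 3.1

**Finite forests.** Fix a prior $\mu$, draw $\Theta\sim\mu$, and run Alg. 1 on $\rho_\Theta$. Put
$$\bar\rho^{\,t}=\sum_i\pi_i^t\rho_i,\qquad u_t=\sum_i\pi_i^t\,h(P_i,P_{\bar\rho^{\,t}}).$$
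Apply Lemmas 3.2 and 3.3 conditionally on the first $t$ outcomes, and then take expectations. This gives
$$\mathbb E\,u_t^2\le32\,mN\,\big(\mathbb E\Psi(\pi^{t+1})-\mathbb E\Psi(\pi^t)\big).$$
The right side telescopes, and $0\le\Psi\le1$. For the uniform random time $t$ of the algorithm, it follows that $\mathbb Eu_t^2\le32mN/n$.

Given the first $t$ outcomes, $\Theta$ has law $\pi^t$. Denote Alg. 1 by $\mathcal B_\mu$. Convexity of total variation, (F1) and Jensen's inequality give
$$\sum_i\mu_i\,\mathrm{TV}\big(\mathcal A(\rho_i),\mathcal B_\mu(\rho_i)\big)\le\mathbb E\,\mathrm{TV}(P_\Theta,P_{\bar\rho^{\,t}})\le\mathbb E\sqrt{2u_t}\le\Big(\frac{128\,mN}{n}\Big)^{1/4}\le0.9\,\gamma .$$

The post-processings of the $n$ outcomes form a compact convex set of stochastic matrices. The quantity on the left is linear in the prior, and it is convex and continuous in the post-processing. By the minimax theorem, one post-processing has distance at most $0.9\gamma$ for every $i$.

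**General strategies.** Stop $\mathcal A$ after $\lceil10N/\gamma\rceil$ copies. By Markov's inequality, this changes its output law on each $\rho_i$ by at most $\gamma/10$. For each value of the seed, the stopped strategy is a finite tree.

The output laws and expected copy counts of such a tree on the $m$ states form a bounded finite-dimensional vector. The mean of this vector over the seed is a finite convex combination of its values. Hence a finite forest has the same output laws and expected copy counts as the stopped strategy. Applying the first part to this forest gives total distance at most $\gamma$. ∎

## B Lower bound for composite testing

We prove Prop. 3.4. Both examples consist of $k$ pairs $(\omega_a,\omega_a')$, with $\omega_a$ in the first class and $\omega'_a$ in the second. Suppose that every POVM satisfies
$$\sum_{a=1}^kh\big(\omega_a(\mathcal M),\omega_a'(\mathcal M)\big)\le\kappa.\tag{7}$$
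Consider a non-adaptive strategy on $n$ copies. Applying (F1) for each seed and averaging, the total variation between its outputs on $\omega_a$ and $\omega_a'$ is at most $\sqrt{2n\kappa/k}$ on average over $a$. Error $5/12$ requires this distance to be at least $1/6$ for every $a$. Thus
$$n\ge\frac{k}{72\kappa}.\tag{8}$$

### B.1 The states (2)

Let $t=\lfloor N/2\rfloor\ge10$ and $\eta=5/t\le1/2$.

**Adaptive strategy.** On the first $t$ copies, measure the block and the basis $\{|a\rangle\}$. On the next $t$ copies, measure the block and $\Gamma_a$. Any outcome in the second block now reveals the sign. The error is at most
$$\eta^t+(1-\eta)^t\le2^{-10}+e^{-5}<0.01.$$

**Non-adaptive strategies.** The states are block diagonal. We may therefore split each POVM element into its two diagonal blocks, which can only increase $h$. Outcomes in the first block have the same probability under both signs.

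For a nonzero element $M_x$ in the second block, set
$$w_x=\frac{\mathrm{tr}M_x}{D},\qquad g_{x,a}=\frac{\mathrm{tr}(M_x\Gamma_a)}{\mathrm{tr}M_x}.\tag{9}$$
Then $\sum_xw_x=1$ and $\sum_xw_xg_{x,a}=0$, while $\sum_ag_{x,a}^2\le1$ by (F4). The outcome $x$ has probability $\eta w_x(1\pm g_{x,a})$. Hence
$$h\big(\rho_{a,+}(\mathcal M),\rho_{a,-}(\mathcal M)\big)=\eta\sum_xw_x\Big(1-\sqrt{1-g_{x,a}^2}\Big)\le\eta\sum_xw_xg_{x,a}^2 .$$
So (7) holds with $\kappa=\eta$, and (8) gives $n=\Omega(mN)$.

### B.2 The qubit states (3)

Let $t=\lfloor N/2\rfloor$ and $\eta=6/t$. For $C$ large enough, $\eta\le\min\{1/4,1/k^2\}$.

**Adaptive strategy.** All Bloch vectors have length at least $1/2$. Those with different indices $a$ are at distance at least $\sin(\pi/k)\ge2/k$. Pauli measurements on $\mathcal O(k^2)\le t$ copies therefore identify $a$ with probability at least $0.995$.

Measure $t$ more copies with $\{\sigma_a,\mathbb I-\sigma_a\}$, and choose the second list if the second outcome ever occurs. The total error is at most $0.005+e^{-6}<0.01$.

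**Non-adaptive strategies.** Refine the POVM to elements $w_x|u_x\rangle\langle u_x|$, where the $u_x$ are unit vectors and $\sum_xw_x=2$. Fix $x$ and let $s_a=|\langle u_x|\psi_a\rangle|^2$. The probabilities of $x$ under $\sigma_a$ and $\sigma_a'$ satisfy $p=w_xs_a$ and $|p-p'|\le w_x\eta$. Thus
$$(\sqrt p-\sqrt{p'})^2\le w_x\min\{\eta,\eta^2/s_a\}.$$
For some $R\in[0,1]$ and some angle $\alpha$, both depending only on $u_x$,
$$s_a=\tfrac12\big(1-R\cos(2\pi a/k-2\alpha)\big)\ge\tfrac12\sin^2(\pi a/k-\alpha).$$

On the circle $\mathbb R/\pi\mathbb Z$, use the bound $\eta$ for the point $\pi a/k$ nearest to $\alpha$. On either side of $\alpha$, the $j$-th remaining point is at distance at least $(j-\frac12)\pi/k$, so it has $s_a\ge(2j-1)^2/(2k^2)$. Therefore
$$\sum_a\min\{\eta,\eta^2/s_a\}\le\eta+4k^2\eta^2\sum_{j\ge1}\frac1{(2j-1)^2}\le6\eta .$$
Since $h=\frac12\sum_x(\sqrt p-\sqrt{p'})^2$, (7) holds with $\kappa=6\eta$. Again (8) gives $n=\Omega(mN)$. ∎

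## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

For a POVM $\mathcal M$, let $G(\mathcal M)$ be the $m\times m$ Gram matrix of the vectors $\sqrt{\rho_i(\mathcal M)}$, with square roots taken entrywise. Then
$$2h\big(\rho_i(\mathcal M),\rho_j(\mathcal M)\big)=(e_i-e_j)^\top G(\mathcal M)(e_i-e_j).$$
Choosing $\mathcal M_{ij}$ with probability $w_{ij}$ and recording the choice gives a POVM with Gram matrix $G_w=\sum w_{ij}G(\mathcal M_{ij})$.

Restrict all these matrices to the sum of their ranges, and choose $w$ to maximize $\det G_w$. The derivative of $\log\det G_w$ towards any $G(\mathcal M_{ij})$ is nonpositive, so $\mathrm{tr}(G_w^{-1}G(\mathcal M_{ij}))\le m$. In particular, $G(\mathcal M_{ij})\preccurlyeq mG_w$. The resulting POVM satisfies
$$h\big(\rho_i(\mathcal M),\rho_j(\mathcal M)\big)\ge b(\rho_i,\rho_j)/m\qquad\text{for all }i,j.\tag{10}$$

Apply it to $n$ copies and let $\hat\rho$ maximize the likelihood. By (F2) and a union bound, the probability in (4) is at most $m\exp(-n\gamma^2/(8mN))$. This is at most $\gamma/2$ for $n=\lceil8mN\gamma^{-2}\log(2m/\gamma)\rceil$. ∎

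### C.2 Proof of Proposition 4.3

**Upper bound.** Distances here refer to the metric $\sqrt b$. Let $r=\gamma/(100\sqrt N)$. Initially all indices are active. While some index is active, perform round $t=1,2,\dots$ as follows.

1. Choose a maximal matching among active pairs at distance greater than $r$.
2. The unmatched indices form a set of diameter at most $r$. Retire this set and, if it is nonempty, keep one of its members as a representative.
3. For each matched pair $i,j$, apply $\mathcal M_{ij}$ to $\lceil r^{-2}\log(2^{t+2}/\gamma)\rceil$ copies. Only the index with the larger likelihood stays active, with ties broken arbitrarily.

Round $t$ has at most $m2^{-t}$ pairs, so the total cost is $\mathcal O(mr^{-2}\log(2/\gamma))$. There are $L\le1+\log_2m$ representatives. By (F2), the true index loses a comparison with probability at most $\sum_t\gamma2^{-t-2}\le\gamma/4$. Otherwise some representative $a^\star$ is within $r$ of the true state.

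Next, compare every two representatives at distance greater than $32r$. Use the same likelihood test, now on $\ell=\lfloor1/(128r^2)\rfloor\ge1/(256r^2)$ copies. By (F2) and (F3), $a^\star$ loses such a test with probability at most
$$e^{-1024\,\ell r^2}+\sqrt{2\ell r^2}\le e^{-4}+\tfrac18<\tfrac14 .$$
A majority of $\mathcal O(\log(4L/\gamma))$ repetitions lowers this to $\gamma/(4L)$. The cost of this stage is
$$\mathcal O\big(L^2r^{-2}\log(4L/\gamma)\big)=\mathcal O\big(mr^{-2}\log(2/\gamma)\big).$$

Return an undefeated representative, or an arbitrary one if there is none. With probability at least $1-\gamma/2$, $a^\star$ exists and wins all its comparisons. The answer is then within $33r$ of the true state. Since $(33r)^2\le\gamma^2/(8N)$, (4) holds.

**Lower bound.** Let $\eta=4000/N$ and
$$\rho_i=(1-\eta)|0\rangle\langle0|\ \oplus\ \eta\,\frac{\mathbb I+\Gamma_i/2}{D},\qquad i\in[m].$$
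The classes are all subsets of the family of size $\lfloor m/2\rfloor$.

An entangled strategy first measures the block of each copy. By Chebyshev's inequality, at least $2000$ copies fall in the second block, except with probability $10^{-3}$. On each of $1000$ pairs of such copies, it measures the commuting observables $\Gamma_j\otimes\Gamma_j$, $j\in[m]$. Their means are $1/4$ for $j=i$ and $0$ otherwise.

List the indices whose empirical mean exceeds $1/8$. By Hoeffding's inequality, each index is misclassified with probability at most $e^{-1000/128}$. By Markov's inequality, the list contains $i$ and has size at most $\lfloor m/2\rfloor$, except with probability $3e^{-1000/128}$. Padding the list gives total error below $0.01$.

For adaptive strategies, let $\rho_0=(1-\eta)|0\rangle\langle0|\oplus\eta\,\mathbb I/D$. Use the notation (9) and the inequality $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$. Every POVM satisfies
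$$\sum_i\mathrm{KL}\big(\rho_0(\mathcal M)\,\|\,\rho_i(\mathcal M)\big)\le\frac\eta4\sum_{i,x}w_xg_{x,i}^2\le\frac\eta4 .$$
For an adaptive strategy on $n$ copies, the chain rule under $\rho_0$ and Pinsker's inequality give
$$\frac1m\sum_i\mathrm{TV}(P_{\rho_0},P_i)\le\sqrt{\frac{n\eta}{8m}}.$$
Under $\rho_0$, the answer contains an independent uniform index with probability at most $1/2$. Success probability $7/12$ on every $\rho_i$ therefore requires $n\ge m/(18\eta)=\Omega(mN)$. ∎

### C.3 Proof of Proposition 4.4

**Upper bound.** Ambainis & Emerson (2007) show that a POVM given by a projective 4-design satisfies $\mathrm{TV}(\rho(\mathcal M),\sigma(\mathcal M))\ge c\|\rho-\sigma\|_2$ for all states, where $c>0$ is universal. Finite weighted 4-designs exist in every dimension.

For pure states, $\|\rho-\sigma\|_2^2\ge2b(\rho,\sigma)$. By (F1), inequality (10) then holds with $c^2$ in place of $1/m$. The maximum likelihood argument of App. C.1 gives the stated bound.

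**Lower bound.** Choose a prime $D=\Theta(\sqrt m)$ with $D(D+1)\le m$. Let $\{|\phi_{a,x}\rangle\}_{x\in[D]}$, for $a\in[D+1]$, be mutually unbiased bases of $\mathbb C^D$. They form a 2-design (Klappenecker & Rötteler, 2005). Thus, for uniform $(a,x)$ and every vector $u$,
$$\mathbb E\,|\langle u|\phi_{a,x}\rangle|^4=\frac{2\|u\|^4}{D(D+1)}.\tag{11}$$

Consider the pure states $(|a\rangle\oplus|\phi_{a,x}\rangle)/\sqrt2$. An adaptive strategy uses eight copies to read $a$ and eight more to read $x$ in the corresponding basis. Its error is at most $2\cdot2^{-8}<0.01$.

Refine any POVM to rank-one elements with vectors $u_z'\oplus u_z''$. Put $\alpha_z=|\langle u_z'|a\rangle|^2$ and $\beta_z=|\langle u_z''|\phi_{a,x}\rangle|^2$. The outcome probabilities satisfy $p(z|a,x)\le\alpha_z+\beta_z$. Compare them with the distribution
$$q(z|a)=\tfrac12\big(\alpha_z+\|u_z''\|^2/D\big).$$
With the convention $0/0=0$, (11) gives
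$$\mathbb E\sum_z\frac{p(z|a,x)^2}{q(z|a)}\le\mathbb E\sum_z\Big(4\alpha_z+\frac{4D\beta_z^2}{\|u_z''\|^2}\Big)=4+\frac{8D}{D+1}\le12 .$$

For independent uniform $A$ and $X$, Jensen's inequality now yields
$$I(X:Z\mid A)\le\mathbb E\,\mathrm{KL}(p\|q)\le\log12.$$
Given the seed and $(A,X)$, the outcomes of a non-adaptive strategy are independent. Hence $n$ outcomes carry at most $n\log12$ nats about $X$ given $A$. At error $5/12$, Fano's inequality gives
$$n\log12\ge\tfrac7{12}\log D-\log2,$$
so $n=\Omega(\log m)$. ∎
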